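\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Avg}{Avg}

\begin{document}

\title{\bf On Stability and Convergence of Spectral Normalization\\ with One Power Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spectral normalization, a standard way to stabilize Generative Adversarial Networks (GANs), is usually analyzed as if it divided each weight matrix by its spectral norm. It actually divides by an estimate from one warm-started power step, and \citet{jiang} observed that this estimate is persistently too small. We determine what this does to training. First, with exact gradients the method can lose all control of the Lipschitz constant. For a ReLU discriminator, from almost every initialization and with any fixed number of power steps, the normalized norm exceeds any given bound once the step size $\eta$ is small enough. Second, gradient noise of size $\tau$ restores control, with the sharp error $\sqrt{\eta\log(1/(\eta\tau))}$. An error of order $\sqrt\eta$ persists unless the gradient is nearly of rank one. Third, this error affects optimization only through its square. For smooth nonconvex objectives with nondegenerate noise, the unmodified algorithm drives the squared projected gradient to $\tilde O(T^{-1/2})$ in $T$ steps. This is the rate of projected stochastic gradient descent with a full singular value decomposition at every step. No spectral gap is assumed. We show instead that training closes the gap and produces a slow singular value decay.
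\end{abstract}

\section{Introduction}

A GAN \citep{goodfellow} fits a generator by playing it against a discriminator. Training approximately solves $\min_\theta\max_X f(X,\theta)$, where $\theta$ parameterizes the generator and $X=(X_1,\dots,X_L)$ collects the weight matrices of the discriminator. With $1$-Lipschitz activations, the Lipschitz constant of the discriminator is at most $\prod_i\|X_i\|_2$. Spectral normalization \citep{miyato} therefore sets $X_i=W_i/\|W_i\|_2$ and trains the free matrices $W_i$. To avoid a singular value decomposition (SVD) at each iteration, it follows \citet{yoshida} in storing one vector per layer and updating it by a single power step. The resulting estimate stands in for $\|W_i\|_2$.

\citet{jiang} drew attention to this substitution. They reported that the estimate stays below the true norm and that the trained matrices have slowly decaying singular values. They attributed the second fact to the first, and designed regularizers to imitate the effect. Their observation exposes a gap in the theory. Generalization bounds, including theirs, need $\prod_i\|X_i\|_2$ to be bounded. The usual justification of the power method needs a spectral gap, which a slow decay removes. Does the algorithm control the Lipschitz constant, and does it solve the constrained problem?

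The closest analyses do not answer these questions. \citet{lin} study the effect of exact normalization on the size of gradients, and \citet{li} examine exact rescaling as a projection. The noisy power method of \citet{hardt} concerns a fixed matrix with a gap. \citet{adil} track the top eigenvalue of a changing matrix, but need the changes to be independent of the maintained vectors, whereas here the stored vector enters the weight update. The two-timescale theory of \citet{ljj} needs a concave inner problem, and a Rayleigh quotient is not concave. With exact projections, hence one SVD per layer and step, \citet{davis} obtain the rate $O(T^{-1/2})$ for the squared stationarity measure.

We answer both questions. The answer to the first depends on noise. Without noise, $\|X_i\|_2$ can exceed every bound, and this happens for generic initializations and arbitrarily small steps. With noise of size $\tau$, we have $\log\prod_i\|X_i\|_2=O(\sqrt{\eta\log(1/(\eta\tau))})$, also while the generator is trained, and this is sharp. Our main theorem answers the second question for a fixed generator. Writing $\cS$ for the squared projected gradient, we prove (informal):
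\[
\frac1T\sum_{t<T}\EE\,\cS(X_t)\le O\Big(\frac1{\eta T}\Big)+\tilde O(\eta).
\]
Thus one power step attains the rate of a full SVD up to logarithms. This is unexpected, because we also prove that the norm is typically misestimated by order $\sqrt\eta$ throughout training. Charging that error to an inexact oracle would replace $\eta$ by $\sqrt\eta$ above and give only $T^{-1/3}$.

Section 2 describes the algorithm and the quantities that we measure. Section 3 states the theorems, and Section 4 compares them with published experiments. The proofs are in Appendix A.

\medskip\noindent\textbf{Notations}: We write $\|\cdot\|$ and $\ip\cdot\cdot$ for the Euclidean (Frobenius) norm and inner product of vectors, matrices and tuples. A matrix has spectral norm $\|\cdot\|_2$, nuclear norm $\|\cdot\|_*$ and singular values $s_1\ge s_2\ge\cdots$. We put $a_\pm=\max(\pm a,0)$. The largest width is $d$. The positive constants $c,C$, and those in $O(\cdot)$, may depend on $d$, $L$, the initial point and the parameters $K,\kappa$ below. They have no other dependence on $\eta$, $\tau$ or time. The notation $\tilde O(\cdot)$ also hides logarithms.

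\section{Methodology}

\subsection{One-Step Spectral Normalization}

Layer $i$ stores a matrix $W_i\in\RR^{d_{i+1}\times d_i}$ and a unit vector $u_i$, with $W_i^\top u_i\neq0$ initially. We drop the layer index when it is not needed, and put $M_t=W_tW_t^\top$. At time $t$ every layer computes
\begin{equation}\label{eq:power}
\rho_t=\|W_t^\top u_t\|,\quad v_t=\frac{W_t^\top u_t}{\rho_t},\quad \sigma_t=\|W_tv_t\|,\quad u_{t+1}=\frac{W_tv_t}{\sigma_t},\quad Z_t=u_{t+1}v_t^\top,\quad X_t=\frac{W_t}{\sigma_t}.
\end{equation}
Thus $\rho_t\le\sigma_t=\ip{Z_t}{W_t}\le\|W_t\|_2$ and $u_{t+1}=M_tu_t/(\rho_t\sigma_t)$.

The minibatches $\xi_t$ are independent and identically distributed. They produce directions $(G_0,G_1,\dots,G_L)=G(X_t,\theta_t,\xi_t)$. Here $G_i$ is the stochastic gradient with respect to $X_i$, and $G_0$ moves all the remaining parameters $\theta$. Backpropagation treats $Z_t$ as a constant, which gives
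\begin{equation}\label{eq:sgd}
W_{i,t+1}=W_{i,t}+\frac{\eta}{\sigma_{i,t}}\big(G_i-\ip{G_i}{X_{i,t}}Z_{i,t}\big),\qquad \theta_{t+1}=\theta_t+\eta G_0 .
\end{equation}
This is the stochastic gradient (SGD) form of the method of \citet{miyato}, written as an ascent. The increment of $W_i$ is orthogonal to $W_i$.

\subsection{Measures of Spectrum Control}

\noindent$\bullet$ \textbf{Overshoot:} The failure of normalization is measured by
\[
\Omega_t=\log\prod_i\|X_{i,t}\|_2,\qquad r_{i,t}=\log\frac{\|W_{i,t}\|_2}{\rho_{i,t}},\qquad R_t=\sum_i r_{i,t}.
\]
We have $0\le\Omega_t\le R_t$, and exact normalization means $\Omega_t=0$.

\medskip\noindent$\bullet$ \textbf{Stationarity:} Let $\Pi$ be the Euclidean projection onto the spectral unit ball. It clips singular values at $1$. For an objective $f(X)$, define the squared projected gradient
\[
\cS(X)=\sum_{i=1}^L\min_{\pm}\big\|X_i-\Pi\big(X_i\pm\nabla_if(X)\big)\big\|^2 .
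\]
Both signs appear because normalization imposes the equality $\|X_i\|_2=1$, whose multiplier can have either sign. A feasible point satisfies the first-order optimality conditions exactly when $\cS=0$.

\medskip\noindent$\bullet$ \textbf{Singular value decay:} Stationarity constrains the whole spectrum:
\begin{equation}\label{eq:flat}
\sum_{i,j}\min\big\{|1-s_j(X_i)|,\ s_j(\nabla_if(X))\big\}^2\le2\,\cS(X).
\end{equation}
Indeed, write $X_i\pm\nabla_if=P+N$ with $P=\Pi(X_i\pm\nabla_if)$. For every $j$, either $s_j(P)=1$ or $s_j(N)=0$. Moreover $\|N\mp\nabla_if\|=\|P-X_i\|$. Now apply Mirsky's inequality $\sum_j(s_j(A)-s_j(B))^2\le\|A-B\|^2$ twice.

\section{Theory}

We begin with exact gradients. Let the data be $x\sim N(0,I_d)$ and let the generator be collapsed at the origin. Take the Wasserstein discriminator $D(x)=a^\top\mathrm{ReLU}(Xx)$, where $X\in\RR^{d\times d}$ and the unit vector $a$ is chosen optimally. Its objective is $\|\EE\,\mathrm{ReLU}(Xx)\|=\|X\|/\sqrt{2\pi}$. Absorbing the constant into $\eta$, we obtain one normalized layer with
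\begin{equation}\label{eq:example}
f(X)=\|X\|,\qquad \nabla f(X)=X/\|X\|.
\end{equation}

\begin{theorem}[Blow-up without noise]\label{thm:blow}
Let $d\ge2$ and $k\ge1$. Run \eqref{eq:sgd} on \eqref{eq:example} with exact gradients and $k$ power steps per update. For almost every $(W_0,u_0)$ and every $B$, there are $S,\eta_0>0$ such that
\[
\max_{t\le S/\eta}\|X_t\|_2>B\qquad\text{for all }0<\eta\le\eta_0 .
\]
\end{theorem}

See Appendix \ref{pf:blow} for the proof. Since $\|X\|/\sqrt{2\pi}=\EE D(x)\le\mathrm{Lip}(D)\sqrt d$, the true Lipschitz constant blows up as well. The mechanism is a delayed loss of stability, a phenomenon known from \citet{neishtadt}. The update lowers the singular value that $u_t$ follows, and $u_t$ keeps following it long after it has ceased to be the largest. An increasing energy shows that the resulting oscillation cannot stay bounded.

To describe the effect of noise we make two assumptions. Both concern the set $\mathcal X=\{X:1/2\le\|X_i\|_2\le e^{R_0+3}\text{ for all }i\}$.

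\begin{assumption}\label{as:lip}
For $X,X'\in\mathcal X$ and all $\theta,\theta'$, we have $\|G(X,\theta,\xi)\|\le K$ and
\[
\EE\|G(X,\theta,\xi)-G(X',\theta',\xi)\|\le K\|(X,\theta)-(X',\theta')\|.
\]
\end{assumption}

\begin{assumption}\label{as:noise}
There are $\tau,\kappa\in(0,1]$ with the following property. For every $X\in\mathcal X$, $\theta$, layer $i$ and matrix $S$ with $\|S\|=1$, two minibatches $\xi,\xi'$ can be coupled so that $J=G(X,\theta,\xi')-G(X,\theta,\xi)$ satisfies
\[
\PP\big(|\ip S{J_i}|\ge\max\{\tau,\kappa\|J\|\}\big)\ge\kappa .
\]
\end{assumption}

Assumption \ref{as:lip} asks for continuity only in the mean. It therefore allows ReLU units whose pre-activations have bounded densities. Assumption \ref{as:noise} covers two standard cases.

\smallskip\noindent$\bullet$ \textbf{Minibatch noise:} Suppose that each $G_i$ has covariance at least $\tau^2I$, and take $\xi,\xi'$ independent. Then $\EE\ip S{J_i}^2\ge2\tau^2$ and $\|J\|\le2K$, so $\kappa=\tau^2/(4K^2)$ works.

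\smallskip\noindent$\bullet$ \textbf{A tiny perturbation:} As in \citet{ge}, add to each $G_i$ an independent uniform point of a sphere, here of radius $\tau\sqrt{d_id_{i+1}}$. Couple by reflecting this point in $S^\perp$. The Paley--Zygmund inequality gives $\kappa=3/16$, however small $\tau$ is.

\smallskip From now on $\eta\le1/3$ and $T\le\eta^{-2}$, and we define
\[
\delta=\sqrt{\eta\log\frac1{\eta\tau}},\qquad m=\lceil\delta/\eta\rceil,\qquad \zeta=\min\{t:R_t>R_0+1\},\qquad \Avg a=\frac1T\sum_{t<T}\EE\big[a_t\mathbf 1_{\{t<\zeta\}}\big].
\]

\begin{theorem}[Control with noise]\label{thm:track}
Let Assumptions \ref{as:lip} and \ref{as:noise} hold, and let $\delta\le c$. Then $\PP(\zeta\le T)\le\eta Te^{-c/\delta}$. Moreover, for all $t\le T$ and $q\ge1$,
\[
\big(\EE\big[R_t^q\mathbf 1_{\{t<\zeta\}}\big]\big)^{1/q}\le R_0\,e^{-c\lfloor t/m\rfloor/q}+Cq\delta .
\]
\end{theorem}

The proof is in Appendix \ref{pf:track}. After a burn-in, the product of norms in Theorem 3.1 of \citet{jiang} is thus $1+\tilde O(\sqrt\eta)$ with high probability for the algorithm that is actually run.

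In the remaining results there is no parameter $\theta$, and $\EE G_i=\nabla_if(X)$ for a function $f$ with $|f|\le K$ on $\mathcal X$. We first show that the underestimation is real.

\begin{theorem}[The overshoot is unavoidable]\label{thm:lower}
Let $\delta\le c$.

(i) In example \eqref{eq:example} with $d\ge2$, start from $W_0=I$. Add $\tau'\Xi_t$ to the gradient, where $0\le\tau'\le\tau$ and the $\Xi_t$ are independent and uniform on the sphere of radius $d$. Then there is $t\le m$ with $\PP(\Omega_t\ge c\delta)\ge1/2$.

(ii) Under Assumption \ref{as:lip}, put $\Gamma=\Avg\sum_i\sum_{j\ge2}s_j(\nabla_if(X_t))^2$. If $\Gamma\ge C(\frac1{\eta T}+\eta^{1/4})$, then
\[
\Avg\Omega\ge c\,\Gamma^2\sqrt\eta\qquad\text{and}\qquad\Avg\cS(X_t)\ge c\,\Gamma^4\eta .
\]
\end{theorem}

The proof is in Appendix \ref{pf:lower}. By (i), Theorem \ref{thm:track} is sharp, including the logarithm. For fixed $K$ and $\kappa$, a vanishing overshoot can be guaranteed as $\eta\to0$ exactly when $\eta\log(1/\tau)\to0$. By (ii), the overshoot is not a transient. Our main result is that it is nevertheless harmless.

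\begin{theorem}[One power step attains the rate of a full SVD]\label{thm:main}
Let Assumptions \ref{as:lip} and \ref{as:noise} hold, and let $\delta\log^2(1/\eta)\le c$. Put $\cE=\frac1{\eta T}+\delta^2\log^2(1/\eta)$.

(i) For every such $f$ and every number of layers,
\[
\Avg\cS(X_t)\le C\cE .
\]
For fixed $\tau$ and $\eta=T^{-1/2}$, the right side is $O(T^{-1/2}\log^3T)$.

(ii) Suppose also that $L=1$ and that $f$ is concave on the convex hull of $\mathcal X$, with maximum $f^*$ on the spectral unit ball. Let $\hat C_t$ be the clipped and normalized iterate defined in Appendix \ref{pf:main}. Then
\[
\Avg\big(f^*-f(\hat C_t)\big)\le C\cE+C\Avg\ip{\nabla f(X_t)}{X_t}_- .
\]
\end{theorem}

The proof is in Appendix \ref{pf:main}. The output in (ii) costs a single SVD. The last term in (ii) reflects that normalization optimizes over a sphere rather than a ball. It vanishes as long as enlarging the weights would help the discriminator.

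\begin{remark}
For fixed $\tau$, the second term of $\cE$ is optimal up to logarithms by Theorem \ref{thm:lower}(ii). The rate $T^{-1/2}$ matches \citet{davis}. It is also the worst-case rate of plain SGD on smooth unconstrained problems \citep{drori}.
\end{remark}

\begin{remark}
The vector $u_t$ is not close to the top singular vector. It wanders inside a band of singular values of width $\tilde O(\sqrt\eta)$. If we flatten this band by clipping, then $Z_t$ is a subgradient of the norm at the clipped matrix, up to an error governed by the mass that $u_t$ leaks out of the band. Descent can be measured at the clipped matrix, as in dual averaging \citep{nesterov}. We combine this with a moving average of the iterates, in the spirit of \citet{cutkosky}. The main new step shows that the leak decays geometrically with the depth of the band, until the error is $\tilde O(\eta)$.
\end{remark}

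\section{Comparison with Experiments}

We report no new experiments. \citet{miyato} measured normalized norms between $1$ and about $1.05$, and \citet{jiang} reported a persistent underestimate. Both agree qualitatively with Theorems \ref{thm:track} and \ref{thm:lower}.

Theorem \ref{thm:main} and \eqref{eq:flat} also yield a slow decay. Suppose that the gradient of a layer has $j$ singular values bounded away from zero. Then the first $j$ singular values of that layer lie within $O(\sqrt\cE)$ of $1$, in mean square over time.

The underestimate is not needed for this. For exact normalization of $W_i$, Step 1 of Appendix \ref{pf:main} applies with $\mu=R_t=\varphi=0$ and gives the same conclusion. For SGD with small steps, the two effects therefore have a common cause, namely gradients of rank greater than one. The exact variant for which \citet{jiang} saw a fast decay also changes the parameterization, so it does not contradict this.

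\section{Conclusion}

Spectral normalization with one power step relies on noise to control the Lipschitz constant. Given noise, it misestimates the norm by about $\sqrt\eta$ and still optimizes at the rate of exact projection. We have not tracked the dependence of the constants on width and depth. The theorems treat SGD rather than Adam, and the convergence rate concerns a fixed generator. The conjecture of \citet{jiang} that a slow decay prevents mode collapse is not addressed here.

\appendix
\section{Proofs in Section 3}

Symbols introduced inside a proof are local to it.

\subsection{Proof of Theorem \ref{thm:blow}}\label{pf:blow}

Let $\cK(M,u)=|\det[u,Mu,\dots,M^{d-1}u]|$. We assume that $W_0$ is invertible and that $\cK(M_0,u_0)\ne0$, which excludes a null set. In particular, $M_0$ is not a multiple of $I$. Rescaling $W_0$ only rescales $\eta$, so we take $\|W_0\|=1$.

Suppose that $\|X_t\|_2\le B$ for all $t\le S/\eta$. We derive a contradiction for large $S$ and small $\eta$. Constants may depend on $B$ and $k$, but not on $S$. The symbol $o(\cdot)$ refers to $\eta\to0$ with $S$ fixed, uniformly in $t$.

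\medskip\noindent\textbf{Step 1: a priori bounds.}
With $k$ power steps, $u_{t+1}$ is the normalization of $M_t^ku_t$. Also $v_t=W_t^\top\tilde u/\|W_t^\top\tilde u\|$, where $\tilde u$ is the normalization of $M_t^{k-1}u_t$. Power steps increase the estimate, so
\[
\rho_t=\|W_t^\top u_t\|\le\|W_t^\top\tilde u\|\le\sigma_t\le\|W_t^\top u_{t+1}\|.
\]
Put $\alpha=1+\eta/(\sigma_t\|W_t\|)$ and $\beta=\eta\|W_t\|/\sigma_t^3$. The update is
\begin{equation}\label{eq:rankone}
W_{t+1}=W_t(\alpha I-\beta v_tv_t^\top),\qquad M_{t+1}=\alpha^2M_t-(2\alpha\beta-\beta^2)\sigma_t^2\,u_{t+1}u_{t+1}^\top .
\end{equation}
The increments are orthogonal to $W_t$, so $\|W_t\|\ge1$ and $\sigma_t\ge1/(B\sqrt d)$. Hence they have size $O(\eta)$, and $1\le\tr M_t\le1+o(1)$. It follows that $c\le\rho_t\le\sigma_t\le\rho_{t+1}+C\eta$, and therefore
\begin{equation}\label{eq:tv}
\textstyle\sum_t|\rho_{t+1}-\rho_t|\le C(1+S).
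\end{equation}
Since $\|W_t^{-\top}v_t\|\le1/\rho_t$ and $\alpha\ge1+\eta/2$,
\[
\|W_{t+1}^{-1}\|^2=\alpha^{-2}\|W_t^{-1}\|^2+\big((\alpha-\beta)^{-2}-\alpha^{-2}\big)\|W_t^{-\top}v_t\|^2\le(1-c\eta)\|W_t^{-1}\|^2+C\eta .
\]
So the eigenvalues of $M_t$ stay in an interval $[c_1,2]$, with $c_1>0$ independent of $S$.

\medskip\noindent\textbf{Step 2: an increasing energy.}
Adding a multiple of $uu^\top$ to $M$ changes $M^ju$ by a combination of $u,\dots,M^{j-1}u$, so it preserves $\cK(M,u)$. This is the feedback invariance of controllability from linear control. By \eqref{eq:rankone},
\[
\cK(M_{t+1},u_{t+1})=\alpha^{d(d-1)}\frac{(\det M_t)^k}{\|M_t^ku_t\|^d}\,\cK(M_t,u_t).
\]
We have $\det M_t\le(\tr M_t/d)^d$ and $\|M_t^ku_t\|\ge\rho_t^{2k}$. Hence $\ell_t=-\frac\eta{kd}\log\cK(M_t,u_t)$ satisfies
\[
\ell_{t+1}-\ell_t\ge\eta\log(d\rho_t^2)-o(\eta).
\]

Next put $P_t=\tr M_t^{3/2}$. By \eqref{eq:rankone}, $M_{t+1}-M_t=\frac{2\eta}{\sigma_t}(M_t-u_{t+1}u_{t+1}^\top)+o(\eta)$. Jensen's inequality gives $u_{t+1}^\top M_t^{1/2}u_{t+1}\le\rho_{t+1}+C\eta$. Using $x-1\ge\log x$, we get
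\[
P_{t+1}-P_t\ge\frac{3\eta}{\sigma_t}(P_t-\rho_{t+1})-o(\eta)\ge3\eta\log\frac{P_t}{\rho_t}-C\eta|\rho_{t+1}-\rho_t|-o(\eta).
\]
Let $z_t=P_t-d^{-1/2}$. By convexity, $z_t\ge0$ and $z_0>0$. In the energy $E_t=\ell_t+\frac23z_t$, the terms $\log\rho_t$ cancel and leave $\eta\log(dP_t^2)\ge c\eta z_t$. Summing with \eqref{eq:tv},
\begin{equation}\label{eq:energy}
E_t\ge\tfrac23z_0+c\eta\sum_{s<t}z_s-o(1).
\end{equation}

\medskip\noindent\textbf{Step 3: a small determinant hides a growing direction.}
Suppose that $\ell_t\ge a$ for a fixed $a>0$. Tridiagonalize $M_t$ in an orthonormal basis whose first vector is $u_t$. If $b_1,\dots,b_{d-1}$ are the off-diagonal entries, then $\cK(M_t,u_t)=\prod_j|b_j|^{d-j}$. So some $|b_j|\le e^{-ca/\eta}$. Setting it to zero gives a matrix $\tilde M$ with an eigenvector $w\perp u_t$.

The recursion for $(M_t,u_t)$ is closed, because $\sigma_t^2=u_t^\top M_t^{2k}u_t/u_t^\top M_t^{2k-1}u_t$. It is $C$-Lipschitz on matrices with spectrum in $[c_1/2,3]$. Therefore the orbit of $(\tilde M,u_t)$ stays within $o(1)$ of the true orbit for $n=\lfloor c_2a/\eta\rfloor$ steps, provided that $t+n\le S/\eta$.

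Along the new orbit, \eqref{eq:rankone} keeps $w$ an eigenvector orthogonal to the stored vector. It multiplies the eigenvalue by at least $1+\eta$ at each step. Thus some eigenvalue of $M_{t+n}$ is at least $e^{ca}-o(1)$ times some eigenvalue of $M_t$.

\medskip\noindent\textbf{Step 4: contradiction.}
All eigenvalues lie in $[c_1,2]$. Step 3 with a large constant $a$ therefore gives $\ell_t\le C$, and so $E_t\le C$, for $t\le(S-C)/\eta$.

On the other hand, \eqref{eq:energy} gives $z_t\ge z_0/4$ or $\ell_t\ge z_0/4$ at every time. In the second case, apply Step 3 with $a=z_0/4$. One of $M_t,M_{t+n}$ then has an eigenvalue at distance at least $c$ from $1/d$, and strict convexity gives $\max(z_t,z_{t+n})\ge c$. So every stretch of $C/\eta$ steps contains a time with $z_t\ge c$. Since $|z_{t+1}-z_t|\le C\eta$, \eqref{eq:energy} yields $E_t\ge c\eta t-C$. This is impossible for large $S$. \qed

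\subsection{Proof of Theorem \ref{thm:track}}\label{pf:track}

\begin{lemma}\label{lem:basic}
Let Assumption \ref{as:lip} hold and let $\delta\le c$. For $t\le\min(\zeta,T)+m$ we have $R_t\le R_0+2$. For these $t$, every layer satisfies $c\le\rho_t\le\|W_t\|_2\le C$, $\|W_{t+1}-W_t\|\le C\eta$, and
\begin{gather}
\rho_{t+1}\ge\ip{Z_t}{W_{t+1}}=\sigma_t+\ip{Z_t}{W_{t+1}-W_t},\label{eq:rho}\\
\tfrac12\|u_{t+1}-u_t\|^2=1-\rho_t/\sigma_t\le\log(\sigma_t/\rho_t)\le r_t-r_{t+1}+C\eta.\label{eq:basic}
\end{gather}
In particular, $\Avg\log(\sigma_t/\rho_t)\le C(\eta+1/T)$.
\end{lemma}

\begin{proof}
By orthogonality, $\|W_t\|$ is nondecreasing. While $R_t\le R_0+2$, we therefore have $\rho_t\ge c$, steps of size at most $C\eta$, and $\|W_t\|^2\le\|W_0\|^2+C\eta^2t\le C$. Inequality \eqref{eq:rho} is Cauchy--Schwarz. Together with $\ip{u_t}{u_{t+1}}=\rho_t/\sigma_t$, it gives \eqref{eq:basic}. So $R_t$ rises by at most $C\eta$ per step. As $\eta m\le2\delta$, it cannot reach $R_0+2$ in the stated range.
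\end{proof}

The next lemma uses two coupled runs, an idea that \citet{jin} used for saddle points. The scale $\sqrt{\eta\log}$ is familiar from scalar noisy bifurcations \citep{berglund}. The difficulty here is that the matrices react to the stored vectors and have no gap.

\begin{lemma}\label{lem:escape}
There is a constant $\epsilon>0$ with the following property. If $t<\min(\zeta,T)$ and $\gamma:=\max_ir_{i,t}\ge\delta/\epsilon$, then $R_{t+m}\le R_t-\epsilon\gamma$ with conditional probability at least $\kappa/4$.
\end{lemma}

\begin{proof}
Relabel time $t$ as $0$, and call a run \emph{stuck} if the conclusion fails. We may assume that a stuck run exists. Constants in this proof do not depend on $\epsilon$. Note that
\[
\gamma\le C,\qquad \eta m\le2\epsilon\gamma,\qquad\gamma m\ge\epsilon^{-1}\log(1/(\eta\tau)).
\]

\emph{Stuck runs are almost linear.} In a stuck run, the nonnegative right sides of \eqref{eq:basic} sum to at most $C\epsilon\gamma$ over all layers and all $t<m$. Also $\|W_t-W_0\|\le C\epsilon\gamma$. Writing $n_t=\rho_t\sigma_t$, we obtain in every layer, for $t<m$,
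\begin{equation}\label{eq:stuck}
n_t=\rho_0^2e^{O(\epsilon\gamma)},\qquad M_t/n_t=M_0/\rho_0^2+O(\epsilon\gamma),\qquad\|u_t-u_0\|^2\le C\epsilon\gamma t .
\end{equation}
Stack the layers, and let $A$ be block diagonal with blocks $M_0/\rho_0^2$. Its top eigenvalue is $a=e^{2\gamma}$. Choose a corresponding unit eigenvector $\psi$ supported in one layer $j$. From $u_{t+1}=Au_t+O(\epsilon\gamma)$ we get
\[
|\ip\psi{u_0}|\le a^{-m}+C\epsilon\gamma\sum_{t\ge1}a^{-t}\le C\epsilon .
\]

\emph{The coupling.} In layer $j$, put $S=(\psi u_0^\top+u_0\psi^\top)W_0$ and $\tilde S=S-\ip S{Z_0}X_0$. We have $u_0^\top SW_0^\top\psi\ge\|W_0\|_2^2$ and $u_0^\top X_0W_0^\top\psi=O(\epsilon)$. Hence $\|\tilde S\|\ge c$. Couple the first minibatches of two runs by Assumption \ref{as:noise} in the direction $\tilde S/\|\tilde S\|$, and use identical minibatches afterwards.

Mark the second run by primes, and let $D_t=(W_t',\theta_t')-(W_t,\theta_t)$. Then $u_1'=u_1$, and \eqref{eq:sgd} gives $\ip S{D_{j,1}}=\eta\ip{\tilde S}{J_j}/\sigma_0$. So with probability at least $\kappa$, the number $\nu=\eta\|J\|$ satisfies
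\begin{equation}\label{eq:kick}
\nu\ge\eta\tau,\qquad\|D_1\|\le C\nu,\qquad|\ip S{D_{j,1}}|\ge c\nu .
\end{equation}
For $t\ge1$ define $\beta_t$ by $\|D_{t+1}-D_t\|=\eta\beta_t(\|D_t\|+\|u_t'-u_t\|)$, with $\beta_t=0$ if the two states agree. The quantities in \eqref{eq:power} are Lipschitz in $(W_t,u_t)$, so Assumption \ref{as:lip} gives $\EE\beta_t\le C$. By Markov's inequality, with probability at least $\kappa/2$ both \eqref{eq:kick} and $\sum_{1\le t<m}\beta_t\le Cm$ hold.

We show that on this event the two runs are not both stuck. They have the same law, so this proves the lemma.

\emph{Size of the difference.} Suppose that both are stuck. In each layer set $\Delta_t=\big(\prod_{s<t}n_s'/n_s\big)u_t'-u_t$. Then $\Delta_1=0$ and $\|u_t'-u_t\|\le2\|\Delta_t\|$. By \eqref{eq:stuck}, $\|\Delta_m\|\le Ce^{C\epsilon\gamma m}$ and
\begin{equation}\label{eq:diff}
\Delta_{t+1}=\frac{M_t'}{n_t}\Delta_t+\frac{M_t'-M_t}{n_t}u_t=:A\Delta_t+w_t,\qquad\|w_t\|\le C\epsilon\gamma\|\Delta_t\|+C\|D_t\|.
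\end{equation}
Since $A$ has at most $Ld$ eigenvalues, some $\omega\in[e^\gamma,e^{3\gamma/2}]$ is at distance at least $c\gamma$ from all of them. For small $\epsilon$,
\begin{equation}\label{eq:end}
\omega^{-m}\|\Delta_m\|\le Ce^{-\gamma m/2}\le C(\eta\tau)^2\le C\epsilon\nu .
\end{equation}
Let $N$ and $Y$ be the maxima of $\omega^{-t}\|\Delta_t\|$ and $\omega^{-t}\|D_t\|$ over $1\le t\le m$. The bound on $\sum\beta_t$ gives
\begin{equation}\label{eq:feedback}
\|D_t-D_1\|\le C\epsilon\gamma\,\omega^t(Y+N).
\end{equation}
Hence $Y\le C\nu+C\epsilon\gamma N$.

Let $P_-$ and $P_+$ be the spectral projectors of $A$ below and above $\omega$. Solve \eqref{eq:diff} forward on the first range and backward on the second:
\[
\Delta_t=\sum_{s=1}^{t-1}A^{t-1-s}P_-w_s+A^{t-m}P_+\Delta_m-\sum_{s=t}^{m-1}A^{t-1-s}P_+w_s .
\]
As $A\succeq0$, geometric sums give $N\le C\epsilon\nu+(C/\gamma)(\epsilon\gamma N+Y)$. For small $\epsilon$ we conclude that $\gamma N+Y\le C\nu$.

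\emph{The top coordinate.} In layer $j$ we have $M_t'-M_t=D_{j,t}W_t'^\top+W_tD_{j,t}^\top$. By \eqref{eq:stuck}, \eqref{eq:feedback} and $\sqrt{\gamma t}\le\omega^t$,
\[
\ip\psi{w_t}=\rho_0^{-2}\ip S{D_{j,1}}+O(\sqrt\epsilon\,\nu\,\omega^t).
\]
By \eqref{eq:diff} and \eqref{eq:end},
\[
\sum_{t=1}^{m-1}a^{-t}\ip\psi{w_t}=a^{1-m}\ip\psi{\Delta_m}=O(\epsilon\nu).
\]
Finally, $\sum_{t=1}^{m-1}a^{-t}\ge c/\gamma$ and $\sum_t(\omega/a)^t\le C/\gamma$. Hence $|\ip S{D_{j,1}}|\le C\sqrt\epsilon\,\nu$. This contradicts \eqref{eq:kick} for small $\epsilon$.
\end{proof}

To finish the proof, let $V_k=R_{km}\mathbf 1_{\{km<\zeta\}}$. The two lemmas give
\[
V_{k+1}\le(1-\epsilon I_k/L)V_k+C\delta,
\]
where $I_k\in\{0,1\}$ equals $1$ with conditional probability at least $\kappa/4$. (When $\gamma<\delta/\epsilon$ or $km\ge\zeta$, take $I_k=1$.) For $q\ge1$, the conditional mean of $(1-\epsilon I_k/L)^q$ is at most $e^{-c}$. Minkowski's inequality and induction yield $\|V_k\|_{L^q}\le R_0e^{-ck/q}+Cq\delta$. Between multiples of $m$, $R_t$ rises by at most $C\delta$, so the moment bound follows.

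If $\zeta\le T$, then $V_k\ge R_0+1/2$ for some $1\le k\le T/m$. Taking $q=c/\delta$ makes $\|V_k\|_{L^q}\le R_0+1/4$. Markov's inequality and a union bound give $\PP(\zeta\le T)\le(\eta T/\delta)e^{-c/\delta}$. Decreasing $c$ absorbs the factor $1/\delta$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

\textbf{(i)} Let $n=\lceil\epsilon\delta/\eta\rceil$ for a small constant $\epsilon$, and let $\nu=\log(1/(\eta\tau))$. Limits are taken as $\delta\to0$, so that $\nu,n\to\infty$. For $t\le n$ we have $\|W_t-I\|\le C\epsilon\delta$. The residual $b_t=(I-u_tu_t^\top)M_tu_t$ satisfies $b_0=0$ and $\|u_{t+1}-u_t\|\le C\|b_t\|$.

We have $\|b_t\|=\|u_t\wedge M_tu_t\|$ and $\|Mu\wedge M^2u\|\le\|M\|_2^2\|u\wedge Mu\|$. So the power step multiplies the norm of the residual by at most $e^{C\epsilon\delta}$. By \eqref{eq:rankone}, the noiseless weight update multiplies the residual by $\alpha^2$. The noise adds a centered term of size $O(\eta\tau)$ and a term of size $O(\eta^2\tau^2)$. Thus $\EE\|b_{t+1}\|^2\le e^{C\epsilon\delta}\EE\|b_t\|^2+C\eta^2\tau^2$. For small $\epsilon$, this gives
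\[
\EE\sum_{t\le n}\|b_t\|\le Cn^{3/2}\eta\tau\,e^{C\epsilon^2\nu}\le C\nu^{3/4}e^{-\nu/4+C\epsilon^2\nu}\to0 .
\]
Hence $Z_t=u_0u_0^\top+o(1)$ in probability, uniformly in $t\le n$. Sum \eqref{eq:sgd}, noting that its martingale part has size $O(\eta\sqrt n)=o(\delta)$ in $L^2$. In probability,
\[
W_n=I+\frac{\epsilon\delta}{\sqrt d}\big(I-d\,u_0u_0^\top+o(1)\big).
\]
With probability tending to one, $\|W_n\|_2\ge1+c\delta$, while $\sigma_n=\ip{Z_n}{W_n}\le1$.

\medskip\noindent\textbf{(ii)} Here and below, $\EE_t$ is the expectation given the past at time $t$, and
\[
g_t=\eta^{-1}\EE_t[W_{t+1}-W_t].
\]
This is the gradient at $W_t$ of $W\mapsto f\big((W_i/\ip{Z_{i,t}}{W_i})_i\big)$. Put $\pi_t=\sum_i(\sigma_{i,t+1}-\ip{Z_{i,t}}{W_{i,t+1}})$. Each summand is nonnegative by \eqref{eq:rho}. Smoothness gives
\[
\EE_tf(X_{t+1})\ge f(X_t)+\eta\|g_t\|^2-C\eta^2-C\,\EE_t\pi_t .
\]
Since $\sigma_ig_i$ differs from $\nabla_if$ by a matrix of rank at most one, $\Avg\|g\|^2\ge c\Gamma$. Therefore $\Gamma\le C(\frac1{\eta T}+\eta+\frac1\eta\Avg\pi)$.

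Let $1\le k\le\eta^{-1/2}$ and $t<\min(\zeta,T)$. By \eqref{eq:basic} and Cauchy--Schwarz, $\|Z_{t+k}-Z_s\|^2\le Ck(R_t+\eta k)$ for $t\le s\le t+k$. The contribution of one layer to $\sum_{s=t}^{t+k-1}\pi_s$ is
\[
\ip{Z_{t+k}}{W_t}-\sigma_t+\sum_{s=t}^{t+k-1}\ip{Z_{t+k}-Z_s}{W_{s+1}-W_s}\le CR_t+C\eta k^{3/2}\sqrt{R_t+\eta k}\le C(R_t+\eta^{3/2}k^2).
\]
Sum over $t$. Every $\pi_s$ with $k-1\le s<\min(\zeta,T)$ is counted $k$ times, and the first block is at most $C$. Thus
\[
\Gamma\le C\Big(\frac1{\eta T}+k\sqrt\eta+\frac{\Avg R}{\eta k}\Big).
\]
The choice $k=\lceil c\Gamma/\sqrt\eta\rceil$ gives $\Avg R\ge c\Gamma^2\sqrt\eta$. By Lemma \ref{lem:basic}, $\Avg(R-\Omega)\le C(\eta+1/T)$. By the hypothesis on $\Gamma$, this is at most half of the lower bound. The last claim follows from $\cS(X_t)\ge\sum_i(\|X_{i,t}\|_2-1)^2\ge\Omega_t^2/L$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

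We use repeatedly that a bounded adapted sequence $V_t$ satisfies $|\Avg(\EE_tV_{t+1}-V_t)|\le C/T$.

For $\mu\ge0$, let $\cC_\mu(W)$ be $W$ minus its projection onto $\{\|\cdot\|_*\le\mu\}$. If $\mu<\|W\|_*$, this clips the singular values at the level $\ell=\|\cC_\mu(W)\|_2$ for which $\sum_j(s_j-\ell)_+=\mu$. The map is $1$-Lipschitz in $W$ and in $\mu$. It is the gradient of $\frac12\|\cC_\mu(W)\|^2$, which is half the squared distance to a convex set.

For a given layer and time, write
\[
C^k=\cC_{k\delta}(W_t),\qquad\ell_k=\|C^k\|_2,\qquad\varphi_k=\ell_k-\ip{Z_t}{C^k}\ge0 .
\]
The \emph{deficit} $\varphi_k$ measures how far $Z_t$ is from being a subgradient of the norm at $C^k$. For $k\delta\le c$ we have $\ell_k\ge c$ and $\delta/d\le\ell_k-\ell_{k+1}\le\delta$.

Let $n=\lceil C_0\log(1/\eta)\rceil$, with $C_0$ a large constant. The event $\rho_t<\ell_n$ forces $R_t\ge cn\delta$. Apply Theorem \ref{thm:track} with $q=\log(1/\eta)$ for $t\ge1/\eta$, followed by Markov's inequality. Apply it also with $q=2$. Since $\delta\log^2(1/\eta)\le c$, we obtain
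\begin{equation}\label{eq:rare}
\Avg\mathbf 1_{\{\rho_t<\ell_n\}}\le\eta+\frac2{\eta T}\le C\cE,\qquad\Avg R^2\le C\cE .
\end{equation}
Fix $\mu=3n\delta$, so that $\mu^2\le C\cE$. Put $C_t=\cC_\mu(W_t)$ and $\hat C_t=C_t/\|C_t\|_2$. Let $\varphi$ be the sum of $\varphi_{3n}$ over the layers.

\medskip\noindent\textbf{Step 1: stationarity is controlled by the deficit.}
For a small constant $h\le1$, define the moving average
\[
Y_0=W_0,\qquad Y_{t+1}=Y_t+\frac\eta h\,w_t,\qquad w_t=C_t-Y_t,\qquad e_t=W_t-Y_t .
\]
By induction $\|e_t\|\le C(h+\mu)$, so $c\le\|Y_{i,t}\|_2\le C$. Until $h$ is fixed, constants do not depend on it. Put $\varrho=\|e_t\|+\mu+R_t$.

Let $\hat Y_i=Y_i/\|Y_i\|_2$. In each layer, define the following bounded Lipschitz functions of $Y$:
\[
B=\nabla_if(\hat Y)/\|Y_i\|_2,\qquad\lambda=\ip B{\hat Y_i},\qquad p=\cC_{\lambda_+}(Y_i+B)-Y_i .
\]
Evaluate them at $Y_t$. Suppressing indices, set
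\[
\bar g=B-\lambda Z,\qquad b=p+\lambda_-Z,\qquad\iota=\|Y\|_2-\ip ZY\ge0 .
\]
The mean direction satisfies $g=\bar g+O(\varrho)$. We claim that for some $\Lambda$ with $\|\Lambda\|_*\le1$,
\begin{equation}\label{eq:b}
b=B-\lambda\Lambda,\qquad\ip b{\bar g}\ge\|b\|^2-\lambda_+\iota .
\end{equation}
If $\lambda\le0$, then $b=\bar g$ and we take $\Lambda=Z$. If $\lambda>0$, let $\lambda\Lambda$ be the projection of $Y+B$ onto $\{\|\cdot\|_*\le\lambda\}$. Then $\ip\Lambda{Y+b}=\|Y+b\|_2\ge\ip Z{Y+b}$. Hence $\ip b{\Lambda-Z}\ge-\iota$, which proves \eqref{eq:b}.

Consider the bounded potential
\[
V=hf(\hat Y)+\sum_{\text{layers}}\Big(h\ip pe+h\lambda_-(\rho-\|Y\|_2)-\tfrac12\|\cC_\mu(W)\|^2+\ip WY-\tfrac12\|Y\|^2\Big).
\]
Write $\Delta$ for the increment over one step. The coefficients $p$ and $\lambda_-$ change by $O(\eta\varrho/h)$, and they multiply quantities of size $O(\varrho+\eta/h)$. Up to an error $O(\eta\varrho^2+\eta^2/h^2)$, each layer therefore contributes the following to $\EE_t\Delta V$.
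\begin{itemize}
\item Taylor expansion of $(Y,s)\mapsto f((Y_i/s_i)_i)$ gives $\eta\ip Bw-h\lambda\,\Delta\|Y\|_2$.
\item The term $h\ip pe$ gives $\eta\ip p{hg-w}$.
\item By \eqref{eq:rho}, the next term gives at least $\eta h\lambda_-\ip Zg-h\lambda_-\Delta\|Y\|_2$.
\item The last three terms give $-\eta\ip wg+\frac\eta h\ip ew$.
\end{itemize}
The total coefficient of $\Delta\|Y\|_2$ is $-h\lambda_+\le0$. By convexity of the norm,
\[
h\,\Delta\|Y\|_2\le\eta(\|C_t\|_2-\|Y\|_2)=\eta(\varphi_{3n}+\ip Zw-\iota).
\]
Since $B-\lambda_+Z-p=\bar g-b$, the four contributions sum to at least $\eta$ times
\[
h\ip bg+\lambda_+(\iota-\varphi_{3n})-\ip bw+\ip{\bar g-g}w+\tfrac1h\ip ew .
\]
Now use \eqref{eq:b}, $g=\bar g+O(\varrho)$ and $\ip bw\le\frac h2\|b\|^2+\frac1{2h}\|w\|^2$. In each layer $2\ip ew-\|w\|^2\ge\|e\|^2-\mu^2$, because $\|e-w\|\le\mu$. Summing over the layers,
\[
\eta^{-1}\EE_t\Delta V\ge\frac h4\|b\|^2+\frac1{2h}\big(\|e\|^2-L\mu^2\big)-C\Big(\varrho^2+\varphi+\frac\eta{h^2}\Big).
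\]
Fix $h$ so small that the part $C\|e\|^2$ of $C\varrho^2$ is absorbed. Let $\varepsilon=\|b\|+\varrho$, where $b$ denotes the whole tuple. This quantity is bounded. By \eqref{eq:rare},
\begin{equation}\label{eq:descent}
\Avg\varepsilon^2\le C(\cE+\Avg\varphi).
\end{equation}

We also claim that
\begin{equation}\label{eq:S}
\cS(X_t)\le C(\varepsilon^2+\varphi).
\end{equation}
This is trivial unless $\varepsilon$ is small. In that case, let $X'$ be $Y+b$ divided by its spectral norm if $\lambda>0$, and let $X'=\hat C_t$ if $\lambda\le0$. Put $N=|\lambda|\,\|Y\|_2\Lambda$. Then $X_{i,t}=X'+O(\varepsilon)$ and $1-\ip\Lambda{X'}\le C\varphi$. For a suitable sign, $\pm\nabla_if(X_t)=N+O(\varepsilon)$. The projection $X''=\Pi(X'+N)$ satisfies $\|X''-X'\|^2\le\ip N{X''-X'}\le C\varphi$. Since $\Pi$ is nonexpansive, \eqref{eq:S} follows.

It remains to bound the deficit. Fix a layer and $n\le k\le3n$, and put $\cE'=\cE+\delta\Avg\varepsilon$. Constants below do not depend on $k$.

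\medskip\noindent\textbf{Step 2: the drift barely reaches below the band.}
Let $Q$ and $Q'$ be the spectral projectors of $W_tW_t^\top$ and $W_t^\top W_t$ for the interval $[0,\ell_{k+1}^2]$. Define the seminorm $|A|^2=\|QA\|^2+\|AQ'\|^2$.

The matrix $P=C^k-C^{k+1}$ satisfies $QP=0$, $PQ'=0$ and $\|P\|_2=\ell_k-\ell_{k+1}$. For every $A$ with $\|A\|_*\le1$,
\begin{equation}\label{eq:face}
\|P\|_2-\ip AP\ge\tfrac12\|P\|_2|A|^2\ge c\delta|A|^2 .
\end{equation}
For $A=xy^\top$ with unit vectors $x,y$, this follows from
\[
\ip AP\le\|P\|_2\sqrt{(1-\|Qx\|^2)(1-\|Q'y\|^2)}.
\]
The general case follows by convexity.

For $A=Z$, the left side of \eqref{eq:face} equals $\varphi_k-\varphi_{k+1}\le\varphi_k$. In particular,
\begin{equation}\label{eq:Z}
\delta\|Qu_{t+1}\|^2\le\delta|Z|^2\le C\varphi_k .
\end{equation}
By \eqref{eq:b}, $g=\lambda(\Lambda-Z)+O(\varepsilon)$. Applying \eqref{eq:face} to $\Lambda$ and then using \eqref{eq:Z}, we get
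\[
\lambda\ip Pg\le\lambda^2\big(\varphi_k-c\delta|\Lambda|^2\big)+C\delta\varepsilon\le-c\delta|g|^2+C(\varphi_k+\delta\varepsilon).
\]
The left side telescopes. Indeed, $H=\frac12\|C^k\|^2-\frac12\|C^{k+1}\|^2$ is $O(\delta)$ and has the Lipschitz gradient $P$, while $\Delta\lambda=O(\eta\varepsilon)$. So $\EE_t\Delta(\lambda H)=\eta\lambda\ip Pg+O(\eta^2+\eta\delta\varepsilon)$. Averaging yields
\begin{equation}\label{eq:virial}
\delta\Avg|g|^2\le C(\Avg\varphi_k+\cE').
\end{equation}

\medskip\noindent\textbf{Step 3: the deficit decays geometrically in $k$.}
Let $s_j^2$ be the eigenvalues of $M_t$, including zeros. Let $\pi_j$ be the squared coordinates of $u_t$ in an eigenbasis. By \eqref{eq:power},
\[
\ip Z{C^{k+2}}=\frac1{\rho^2\sigma}\sum_j\pi_js_j^3\min(s_j,\ell_{k+2}).
\]
Since $\sum_j\pi_js_j^3\ge\rho^3$, it follows that
\begin{equation}\label{eq:def}
\varphi_{k+2}\le C(1-\rho/\sigma)+C\sum_j\pi_j(\ell_{k+2}-s_j)_+ .
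\end{equation}

Fix a smooth nondecreasing function $\chi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Choose $c_3>0$ such that $\ell_{k+1}^2-\ell_{k+2}^2\ge c_3\delta$ always holds. The mass of $u_t$ below the band is measured by
\[
U_t=\ip{u_t}{\chi(N_t)u_t}\in[0,1],\qquad N_t=\frac{\ell_{k+1}^2I-M_t}{c_3\delta}.
\]
We split its increment into the power step and the weight update.

\emph{The power step} replaces $u_t$ by $u_{t+1}$. It changes $U$ by $\sum_j\pi_j\chi_j\big(s_j^4/(\rho\sigma)^2-1\big)$, where $\chi_j$ are the eigenvalues of $\chi(N_t)$. If $\rho\ge\ell_n$, every term is nonpositive. A term with $s_j\le\ell_{k+2}$ has $\chi_j=1$ and is then at most $-c\pi_j(\ell_{k+2}-s_j)$. By \eqref{eq:def}, the change is in all cases at most
\[
-c\varphi_{k+2}+C(1-\rho/\sigma)+C\mathbf 1_{\{\rho<\ell_n\}} .
\]

\emph{The weight update} replaces $N_t$ by $N_{t+1}$. We use the Daleckii--Krein formulas \citep[Section V.3]{bhatia}. In an eigenbasis of $N$, the derivative $D\chi(N)[E]$ multiplies the entries of $E$ by first divided differences of $\chi$. The second derivative is given by second divided differences, and so has norm at most $C\|\chi''\|_\infty$.

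The first divided differences are bounded, and they vanish when both indices lie outside the range of $Q$. So for a symmetric matrix $E$ and a unit vector $u$,
\[
|\ip u{D\chi(N_t)[E]u}|\le C\|Qu\|\,\|QE\|,\qquad|\ip u{D\chi(N_t)[I]u}|\le C\|Qu\|^2 .
\]
The vector $u_{t+1}$ is determined at time $t$. We have $\|\Delta N\|\le C\eta/\delta$, so the second-order remainder is $O(\eta^2/\delta^2)=O(\eta)$. Moreover, for a scalar $a=O(\eta)$,
\[
c_3\delta\,\EE_t\Delta N=aI-\eta(gW^\top+Wg^\top)+O(\eta^2).
\]
Since $QW=WQ'$, we have $\|Q(gW^\top+Wg^\top)\|\le C|g|$. The expected change of $U$ is therefore at most
\[
\frac{C\eta}\delta\big(\|Qu_{t+1}\|^2+|g|^2\big)+C\eta .
\]

Add the two changes and average. By Lemma \ref{lem:basic}, \eqref{eq:rare}, \eqref{eq:Z} and \eqref{eq:virial},
\[
\Avg\varphi_{k+2}\le\frac{C\eta}{\delta^2}\Avg\varphi_k+C\cE'\le\frac12\Avg\varphi_k+C\cE' .
\]
The last inequality holds because $\eta/\delta^2\le1/\log(1/\eta)$ is small.

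\medskip\noindent\textbf{Step 4: conclusion.}
Iterate the last display $n$ times, starting from $k=n$. Since $\varphi_n\le C$ and $2^{-n}\le\eta$, we obtain
\[
\Avg\varphi\le C\cE+C\delta(\Avg\varepsilon^2)^{1/2}.
\]
Together with \eqref{eq:descent} and $\delta^2\le\cE$, this gives $\Avg(\varepsilon^2+\varphi)\le C\cE$. Now \eqref{eq:S} proves (i).

For (ii), let $X^*$ attain $f^*$, and put $\lambda'=\ip{\nabla f(X_t)}{X_t}$. Then $\nabla f(X_t)=\sigma g+\lambda'Z$. Concavity and smoothness give
\[
0\le f^*-f(\hat C_t)\le\ip{\nabla f(X_t)}{X^*-\hat C_t}+C\varrho^2\le\sigma\ip g{X^*-\hat C_t}+C(\varphi+\lambda'_-+\varrho^2).
\]
As $\ip gW=0$, we have $-\ip g{\hat C_t}=\ip g{W-C_t}/\|Y\|_2+O(\varrho^2)$. Hence $\eta\ip g{X^*-\hat C_t}$ equals, up to $O(\eta\varrho^2+\eta^2)$, the expected increment of the bounded sequence
\[
\ip{W_t}{X^*}+\frac{\|W_t\|^2-\|C_t\|^2}{2\|Y_t\|_2}.
\]
Here we used that the numerator of the second term is $O(\mu)$. Dividing the previous inequality by $\sigma\in[c,C]$ and averaging proves (ii). \qed

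\end{document}
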